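# Deterministic Bayesian Logic is 2EXPTIME-complete, and all its non-trivial extensions are EXPTIME-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dambreville's Deterministic Bayesian Logic (DBL) combines a freely nested Bayesian conditional with a symmetric relation of logical independence. This paper determines the cost of deduction in DBL, and how far further axioms can lower it. With two or more atoms, DBL is 2EXPTIME-complete, whereas DBL$_*$, which relaxes the symmetry, is EXPTIME-complete. Every extension of DBL$_*$ that is closed under substitution and allows three exclusive possibilities is EXPTIME-hard. This bound is attained by an extension of DBL to which every classical probability on finitely many atoms extends. The EXPTIME lower bound also holds for probability-one consequence over any class of models of Stalnaker's thesis with modus ponens and conjunction of consequents, provided one model has three disjoint events of positive probability.

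## 1 Introduction

Stalnaker's thesis says that a conditional is a proposition whose probability is the conditional probability. Dambreville [3] proposed a logic, DBL, from which this identity is recovered. Its conditional $(\psi|\phi)$ is logically independent of $\phi$, and an axiom makes logical independence symmetric. A weaker logic, DBL$_*$, is presented there as a slight relaxation. That paper closes by suggesting that the conditional be enriched with further axioms.

Two questions follow. How hard is deduction in these logics? Can added axioms make it easier without destroying the logic?

**Lewis triviality.** Lewis [11] showed that one conditional cannot satisfy the thesis throughout a class of probabilities closed under conditioning, unless no member gives positive probability to three exclusive events. Van Fraassen [15] and Bacon [1] built non-trivial models by giving up that closure. Hájek [8] and Hall [9] showed that such models must be large. These negative results restrict the laws of the conditional or the size of its models. The bound obtained here restricts the running time of decision procedures, and it starts at the same threshold of three events.

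**Conditional logics.** Friedman and Halpern [7] classified the usual conditional logics. Satisfiability is typically PSPACE-complete, becomes EXPTIME-complete under uniformity, and falls to NP under absoluteness. In that family, a strong enough axiom removes the exponential cost. No complexity bound seems to be known for DBL or its later versions [4, 5]. The algebraic extension theorem of [5] keeps only the weak form of independence.

**Independence.** Makowski [12] proved that implication between conditional independence statements about binary random variables is coNEXPTIME-hard. The independence of DBL is a different relation, because the propositions independent of a given one form a Boolean subalgebra. Under symmetry, this closure acts on both arguments, as in the tensor product of semilattices [6].

**Contribution.** The following results hold for any finite or countable set of at least two atoms.

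1. DBL is 2EXPTIME-complete. The lower bound persists in every extension that is sound for the probabilistic models of DBL (Proposition 5).
2. Every non-trivial extension of DBL$_*$ is EXPTIME-hard (Proposition 6). Like Ladner's theorem in modal logic [10], this is a single bound for a whole family of logics.
3. The second bound is optimal. It is attained by DBL$_*$ and by an extension DBL$_\circ$ of DBL (Proposition 7).

Thus the chain DBL$_*\subset$ DBL $\subset$ DBL$_\circ$ has complexities EXPTIME, 2EXPTIME, EXPTIME.

Sections 2 and 3 set up the logics and their models, and Section 4 states the bounds. Section 5 extends probabilities to DBL$_\circ$ and carries the second bound over to Stalnaker's thesis. The longer proofs are in the appendices.

## 2 Definition of the logics

### 2.1 Language

The set $\Theta$ of atoms is finite, as in [3], or countably infinite. It contains two distinct atoms $p,q$. Propositions are built with $\neg$, $\to$ and $(\cdot|\cdot)$, and those without a conditional are *classical*. The other connectives are abbreviations, as are
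$$\psi\times\phi=(\psi|\phi)\leftrightarrow\psi,\qquad \Box\phi=\neg(\neg\phi|\neg\phi).$$
A sequent $\Gamma\vdash\Delta$ is a pair of finite sequences of propositions. Sizes are string lengths, and reductions are polynomial-time many-one.

### 2.2 Rules and axioms

The rules are CUT and STRUCT. The latter covers weakening, contraction, permutation, and deletion of $\top$ on the left or $\bot$ on the right. The axioms are $\phi,\phi\to\psi\vdash\psi$, the instances of classical tautologies, and:

- **b1.** $\phi\to\psi\vdash\neg\phi,(\psi|\phi)$
- **b2.** $\vdash(\psi\to\eta|\phi)\to((\psi|\phi)\to(\eta|\phi))$
- **b3.** $\vdash(\psi|\phi)\to(\phi\to\psi)$
- **b4.** $\vdash\neg(\neg\psi|\phi)\leftrightarrow(\psi|\phi)$

DBL adds **b5**: $\psi\times\phi\vdash\phi\times\psi$. DBL$_*$ adds instead
$$\psi\times\phi\vdash\psi\times\neg\phi,\qquad \psi\times\neg\phi\vdash\psi\times\phi,\qquad \psi\leftrightarrow\eta\vdash(\phi|\psi)\leftrightarrow(\phi|\eta).$$
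Two syntactic facts are taken from [3, §3.1]: DBL contains DBL$_*$, and DBL$_*$ derives $\psi\leftrightarrow\eta\vdash(\psi|\phi)\leftrightarrow(\eta|\phi)$.

### 2.3 Extensions

An *extension* of a logic is a set of sequents that contains it and is closed under CUT, STRUCT and substitution. It is *trivial* if it contains
$$\vdash\neg p,\ p\vee q,\ p\vee\neg q. \tag{1}$$
This sequent says that one of $p$, $\neg p\wedge\neg q$ and $\neg p\wedge q$ is impossible.

The logic DBL$_\circ$ is DBL with the following axioms, for all $k\ge3$:
$$\phi_1\times\phi_2,\ \dots,\ \phi_{k-1}\times\phi_k,\ \phi_k\times\phi_1\ \vdash\ \Delta_k .$$
Here $\Delta_k$ lists all $\phi_i$ and $\neg\phi_i$, and all $\phi_i\leftrightarrow\phi_j$ and $\phi_i\leftrightarrow\neg\phi_j$ with $i<j$. These axioms forbid cycles of independence.

## 3 Models

### 3.1 Definitions

Boolean algebras are written with $\cup,\cap,\sim,\emptyset,\Omega$, where $\emptyset\ne\Omega$. An element other than $\emptyset,\Omega$ is *proper*. Angle brackets denote generated subalgebras.

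Following [3], a *conditional model* is a Boolean algebra $\mathbf B$ with a binary operation $f$ satisfying:

- **β1.** $\emptyset\neq A\subset B$ implies $f(B,A)=\Omega$.
- **β2.** $f(B\cup C,A)\subset f(B,A)\cup f(C,A)$.
- **β3.** $A\cap f(B,A)\subset B$.
- **β4.** $f(\sim B,A)={\sim} f(B,A)$.
- **β5w.** $f(B,A)=B$ implies $f(B,\sim A)=B$.

It is *symmetric* if $f(B,A)=B$ implies $f(A,B)=A$.

An assignment $H$ evaluates $(\psi|\phi)$ as $f(H\psi,H\phi)$. A sequent *holds* in a model if every assignment giving the value $\Omega$ to all its premises gives $\Omega$ to one of its conclusions. DBL$_*$ is sound for conditional models, and DBL for symmetric ones [3, §4.1].

**Proposition 1.** *Let $X$ be an extension of DBL$_*$. A sequent outside $X$ fails in some conditional model in which all of $X$ holds and every element is the value of a proposition under one fixed assignment.*

The proof is in Appendix A.

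It is convenient to describe models by their independence relation. A *frame* is a Boolean algebra $\mathbf B$ with a subalgebra $S(A)=S(\sim A)$ for each $A$. It is required that $S(\Omega)=\mathbf B$, and that for proper $A$ every non-empty member of $S(A)$ meets $A$. A frame is:

- *full* if, for every proper $A$ and every $B$, some member of $S(A)$ agrees with $B$ on $A$;
- *symmetric* if $B\in S(A)$ implies $A\in S(B)$;
- *acyclic* if it is symmetric and its graph is a forest.

The vertices of the graph are the pairs $\{A,\sim A\}$ with $A$ proper, and its edges are given by $B\in S(A)$. A *compatible probability* is a strictly positive, finitely additive probability with $P(A\cap B)=P(A)P(B)$ whenever $B\in S(A)$.

**Proposition 2.** *Conditional models correspond to full frames through $S(A)=\{B:f(B,A)=B\}$. For proper $A$, the map $f(\cdot,A)$ is a Boolean morphism, and $f(B,A)$ is the unique member of $S(A)$ agreeing with $B$ on $A$. For $A\in\{\emptyset,\Omega\}$, it is the identity.*

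The proof is in Appendix A.

It follows that DBL$_*$, DBL and DBL$_\circ$ are the logics of all models, of the symmetric models and of the acyclic models, respectively.

Moreover, $\Box\phi$ has value $\Omega$ if $\phi$ does, and value $\emptyset$ otherwise. So $\Gamma\vdash\Delta$ belongs to the same extensions as
$$\vdash\ \bigwedge_{\gamma\in\Gamma}\Box\gamma\to\bigvee_{\delta\in\Delta}\Box\delta .$$
The bounds of Section 4 therefore apply to single propositions as well as to sequents.

### 3.2 Completion of finite frames

**Proposition 3.** *Every finite frame $(\mathbf B,S)$ embeds in a full frame $(\mathbf B_\infty,S_\infty)$ such that $S_\infty(A)\cap\mathbf B=S(A)$ for all $A\in\mathbf B$. The full frame can be taken symmetric, or acyclic, if the finite one is. Every compatible probability extends to a compatible probability.*

The proof, in Appendix A, adapts the product step of [3, §4.2] so that it preserves symmetry.

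*Remark.* Two statements of [3] are deliberately not used. The proposition $(p|p)$ has value $\Omega$ under the canonical assignment, but it is not a theorem, since $p$ may be assigned $\emptyset$. So the completeness claim of §4.2.5 there fails as printed. Also, the model of DBL in §5.3 is built from multiplicative probabilities that are positive on every non-contradictory proposition. No such probability exists, since $P(p)>0$ forces $P(\neg(p|p))=0$. Propositions 1 and 3 supply what is needed here.

### 3.3 Reduction to two atoms

**Proposition 4.** *Every sequent $\Sigma$ has a substitution instance $\Sigma'$ in the atoms $p,q$, computable in polynomial time, with the following property. In any conditional model with three disjoint non-empty elements, $\Sigma$ holds if and only if $\Sigma'$ holds.*

**Proof.** Let $A$ be proper. Every $B$ is uniquely $(A\cap U)\cup(\sim A\cap V)$ with $U,V\in S(A)$. Exchanging $U$ and $V$ defines an involutive automorphism
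$$T_A(B)=(A\cap f(B,\sim A))\cup(\sim A\cap f(B,A)),$$
which exchanges $A$ and $\sim A$.

Let $A_0,A_1,C$ be a partition into non-empty elements, and put $g_i=T_CT_{A_i}$. Since $g_i(C)\subset T_C(A_i)\subset C$, the elements $g_0(C)$ and $g_1(C)$ are disjoint parts of $C$. As in the classical ping-pong argument, the composites $g_w$ for $w\in\{0,1\}^k$ then send $C$ to pairwise disjoint parts of $C$.

Suppose $\Sigma$ has $n$ atoms. Take $k=\lceil\log_2 2n\rceil$ and $2n$ distinct words $u_j,v_j$ of length $k$. Given any $B_1,\dots,B_n$, set
$$Q=\bigcup_j\big(g_{u_j}(C\cap B_j)\cup g_{v_j}(C\cap T_CB_j)\big).$$
Then
$$B_j=(C\cap g_{u_j}^{-1}Q)\cup T_C(C\cap g_{v_j}^{-1}Q).$$
Under the assignment $p\mapsto C$, $q\mapsto A_1\cup Q$, each of $A_0,A_1,C,Q$ is the value of a fixed classical proposition. The last display is therefore the value of a proposition that does not depend on the $B_j$. Its size is $O(4^k)=O(n^2)$. Substitute it for the $j$-th atom. Every assignment for $\Sigma$ then arises from an assignment for $\Sigma'$, and conversely. □□□

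## 4 Complexity of the logics

### 4.1 The cost of symmetry

**Proposition 5.** *DBL is 2EXPTIME-complete. More generally, let $X$ be an extension of DBL that holds in every symmetric model carrying a compatible probability. Then $X$ is 2EXPTIME-hard. If $\Theta$ is infinite, hardness holds already for the sequents*
$$\gamma,\ \psi_1\times\phi_1,\ \dots,\ \psi_m\times\phi_m\ \vdash\ \psi_0\times\phi_0$$
*in which $\gamma$ and all $\psi_i,\phi_i$ are classical.*

The lower bound is proved in Appendix B, and the upper bound in Appendix D.

*Interpretation.* A classical proposition in $n$ atoms stores a word of $2^n$ bits. One side of an independence statement can hold such a word while Boolean closure rewrites the other side. Axiom b5 exchanges the sides, so the rewriting can be repeated.

### 4.2 A bound for every extension

**Proposition 6.** *Every non-trivial extension of DBL$_*$ is EXPTIME-hard, already on sequents in $p,q$ whose conditionals have classical antecedents. If $\Theta$ is finite, every trivial extension is decidable in polynomial time.*

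The proof is in Appendix C.

*Interpretation.* Added axioms either leave room for at most two exclusive possibilities, or leave a provably intractable logic. They need not be finite in number, or even recursively enumerable.

### 4.3 The bound is attained

**Proposition 7.** *DBL$_*$ and DBL$_\circ$ are non-trivial and EXPTIME-complete.*

**Proof.** Take the algebra $\mathcal P(\{0,1\}^2)$ with $S(A)=\{\emptyset,\Omega\}$ for all proper $A$. This frame is acyclic, and its completion refutes (1). Hardness follows from Proposition 6. The upper bounds are proved in Appendix D. □□□

**Corollary.** *There is no polynomial-time reduction from DBL to DBL$_*$. For some $\varepsilon>0$, no algorithm decides DBL in time $2^{2^{n^\varepsilon}}$.*

Both statements follow from Propositions 5 and 7 and the time hierarchy theorem.

## 5 Extension of probability

### 5.1 Probability extension over DBL$_\circ$

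As in [3], a *multiplicative probability* over a logic is a finitely additive probability on propositions modulo provable equivalence, such that $\vdash\psi\times\phi$ implies $P(\phi\wedge\psi)=P(\phi)P(\psi)$.

**Proposition 8.** *Let $\Theta$ be finite. Every probability $\pi$ on the classical propositions extends to a multiplicative probability $\overline\pi$ over DBL$_\circ$. It satisfies $\overline\pi((\psi|\phi))\,\overline\pi(\phi)=\overline\pi(\phi\wedge\psi)$ for all $\phi,\psi$.*

**Proof.** First let $\pi$ be strictly positive. It is compatible with the frame $\mathcal P(\{0,1\}^\Theta)$ in which $S(A)=\{\emptyset,\Omega\}$ for proper $A$. Proposition 3 gives an acyclic model with a compatible probability $P$ extending $\pi$. Put $\overline\pi=P\circ H$, where $H$ is the coordinate assignment. Soundness and Proposition 2 give the required identities.

A general $\pi$ is a limit of strictly positive probabilities. The language is countable, so a subsequence of their extensions converges pointwise. All the identities pass to the limit. □□□

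So the least complexity of a non-trivial extension is reached without losing the Bayesian rule.

### 5.2 About Lewis triviality

The exponential bound does not depend on the particular axioms of DBL. Call $(\mathbf B,f,P)$ a *Stalnaker model* if $P$ is a finitely additive probability on $\mathbf B$ and, whenever $P(A)>0$,
$$P(f(B,A))=\frac{P(A\cap B)}{P(A)},\qquad A\cap f(B,A)\subset B,\qquad f(B,A)\cap f(C,A)\subset f(B\cap C,A).$$
These are the thesis, modus ponens and conjunction of consequents. Nothing is assumed about null antecedents.

A sequent holds *almost surely* if every assignment giving probability one to all its premises gives probability one to one of its conclusions.

**Proposition 9.** *Let $\mathcal S$ be any class of Stalnaker models, at least one of which has three disjoint events of positive probability. The set of sequents in $p,q$ that hold almost surely throughout $\mathcal S$ is EXPTIME-hard.*

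The proof is in Appendix C. The class may consist of a single model.

## 6 Conclusion

The symmetry of logical independence raises the cost of deduction by one exponential. Further axioms can remove that exponential, but only by excluding some probabilistic models. No non-trivial extension removes the remaining one.

The logic DBL$_\circ$ shows that the bound is exact, but it is restrictive: it forbids three proper propositions that are pairwise logically independent. It also uses infinitely many axiom schemes. Whether some finitely axiomatized non-trivial extension of DBL lies in EXPTIME is left open.

## A Proof: properties of the models

**Proposition 1.** This is the standard argument for multiple-conclusion consequence [14]. Suppose $\Gamma\vdash\Delta$ is not in $X$. Enumerate the propositions and add each to one side, keeping the sequent outside $X$. By CUT and STRUCT, one choice is always possible. This yields a partition $T\supset\Gamma$, $F\supset\Delta$ of the language such that no sequent of $X$ has all premises in $T$ and all conclusions in $F$.

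The set $T$ contains the tautologies, is closed under modus ponens and omits $\bot$. By §2.2, the relation $\phi\leftrightarrow\psi\in T$ is a congruence for all connectives. The quotient is a Boolean algebra with an operation $f$, and its top class is $T$. The quotient map refutes $\Gamma\vdash\Delta$.

Every assignment is the quotient map composed with a substitution, so all of $X$ holds. Every element is the class of a proposition, so the axiom schemes give β1–β4 and β5w. □□□

**Proposition 2.** Let $A$ be proper and put $g=f(\cdot,A)$. By β1, $g(\Omega)=g(A)=\Omega$. If $B\subset C$, then β2 and β4 give $\Omega=g(\sim B\cup C)\subset{\sim} gB\cup gC$. So $g$ is monotone, and β2 and β4 make it a Boolean morphism.

Applying β3 to $B$ and $\sim B$ gives $A\cap gB=A\cap B$. Since $gB=g(A\cap B)$, the map $g$ is idempotent, and any fixed point disjoint from $A$ is empty. Next, β3 and β4 give $f(B,\Omega)=B$. Finally, β5w gives $S(A)=S(\sim A)$ for all $A$. So $S$ is a full frame.

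Conversely, let $A$ be proper in a full frame. The map $B\mapsto B\cap A$ is an isomorphism from $S(A)$ onto the algebra below $A$. Its inverse defines $f(\cdot,A)$, and the axioms follow at once. □□□

**Proposition 3.** View $\mathbf B$ as a finite power set and fix a proper $b$. Write the atoms of $S(b)$ as $\Pi_i\cup\Pi'_i$, where $\Pi_i\subset b$ and $\Pi'_i\subset{\sim} b$. Both parts are non-empty. Put
$$\Omega'=\bigcup_i(\Pi_i\times\Pi'_i)\cup(\Pi'_i\times\Pi_i).$$
Embed $\mathbf B$ in $\mathcal P(\Omega')$ by taking preimages under the first projection, which is onto. Define $S'$ on proper elements as follows.

- $S'(b)=S'(\sim b)$ consists of the sets invariant under exchange of the coordinates.
- $S'(A)=S(A)$ for every other $A\in\mathbf B$.
- For $A\notin\mathbf B$, $S'(A)=\langle b\rangle$ if $A\in S'(b)$, and $S'(A)=\{\emptyset,\Omega'\}$ otherwise.

Every non-empty invariant set meets both $b$ and $\sim b$, so $S'$ is a frame. Every set agrees on $b$ with an invariant set.

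An element of $\mathbf B$ is invariant exactly when it is a union of sets $\Pi_i\cup\Pi_i'$. Hence $S'(b)\cap\mathbf B=S(b)$, and the relation between old elements is unchanged. Symmetry is thus preserved. The graph gains only isolated vertices and leaves attached to $\{b,\sim b\}$, so acyclicity is preserved too.

Given a compatible $P$ and $(\omega,\omega')\in\Pi_i\times\Pi'_i$, set
$$P'(\omega,\omega')=\frac{P(\omega)P(\omega')}{P(\Pi'_i)},\qquad P'(\omega',\omega)=\frac{P(\omega)P(\omega')}{P(\Pi_i)}.$$
Summing over the second coordinate recovers $P$. The ratio of the two masses is $P(\Pi_i)/P(\Pi_i')$, which equals $P(b)/P(\sim b)$ by compatibility. So every invariant set is independent of $b$, and $P'$ is compatible.

Iterate this step, choosing every proper element that appears infinitely often. The union of the stages is the required full frame. □□□

## B Proof: the doubly exponential lower bound

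### B.1 A rewriting problem

By [2], every language in 2EXPTIME is accepted by an alternating one-tape machine in exponential space. Fix such a machine. Assume that each non-halting configuration has two successors, possibly equal, that the head always moves, and that the tape is erased before acceptance.

Close the tape into a circle. Code states and symbols by binary blocks of equal length, with zeros for the blank. Write a configuration as $s\,a\,w\,z$, where $s$ is the state, $a$ the scanned symbol and $z$ its left neighbour. A successor then has the form $s'\,w\,z\,a'$ or $s'\,z\,a'\,w$.

Let $N$ be the length of a configuration and $k$ the length of three blocks. A *rule* $\rho$ consists of three maps
$$\lambda_{\rho i}(w)=u_{\rho i}\,w\,v_{\rho i}\qquad(i=0,1,2;\ \ w\in\{0,1\}^{N-k}),$$
where the fixed words $u_{\rho i},v_{\rho i}$ have total length $k$.

For each $(s,a,z)$ with $s$ non-halting, take $\lambda_{\rho2}(w)=s\,a\,w\,z$. If $s$ is universal, use one rule, in which $\lambda_{\rho0}$ and $\lambda_{\rho1}$ give the two successors. If $s$ is existential, use one rule per successor, with $\lambda_{\rho0}=\lambda_{\rho1}$.

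Let $c_0$ be the initial configuration and $c_*$ the unique accepting halting one. Let $\mathcal A\subset\{0,1\}^N$ be the least set that contains $c_*$ and satisfies
$$\lambda_{\rho0}(w),\ \lambda_{\rho1}(w)\in\mathcal A\ \Longrightarrow\ \lambda_{\rho2}(w)\in\mathcal A. \tag{2}$$
When $\lambda_{\rho2}(w)$ codes a configuration, the other two words code its successors. Hence the input is accepted if and only if $c_0\in\mathcal A$.

### B.2 Construction

**Words as sets.** Put $X=\{1,\dots,N\}\cup\{\mathsf f,\mathsf t\}$ and $X'=\{1,\dots,N-k\}\cup\{\mathsf f,\mathsf t\}$. Identify a word $c$ with the set $\{\mathsf t\}\cup\{j:c_j=1\}$. Words are then exactly the subsets that contain $\mathsf t$ and omit $\mathsf f$.

Define a surjection $e_{\rho i}:X\to X'$ as follows. It fixes $\mathsf f$ and $\mathsf t$. It sends each position of $u_{\rho i}$ or $v_{\rho i}$ to $\mathsf f$ or $\mathsf t$, according as its letter is $0$ or $1$. It shifts the other positions by $-|u_{\rho i}|$. Then $e_{\rho i}^{-1}(w)=\lambda_{\rho i}(w)$.

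**A graph.** Take a node $o$ and a node $\rho$ for each rule. For each $\rho$ and $i$, join them by a path with two new nodes:
$$o\ -\ (\rho,i)\ -\ (\rho,i)'\ -\ \rho .$$
Two distinct nodes have at most one common neighbour.

Put $X_o=X$, and $X_r=X'$ for all other nodes. Put $Y_\rho=X'\times\{0,1,2\}$ for rules, and $Y_r=X$ for all other nodes. For each ordered pair $(r,s)$ of adjacent nodes on the path of $(\rho,i)$, define a surjection $e_{rs}:Y_r\to X_s$:

- if $s=o$, it is the identity;
- if $r=\rho$, it sends $(x,j)$ to $x$ when $j\in\{i,2\}$, and to $\mathsf f$ otherwise;
- in the other cases, it is $e_{\rho i}$.

**Subalgebras.** Let $W=\prod_r(X_r\times Y_r)$, with coordinates $x_r,y_r$. Let $\mathbf D_r$ consist of the subsets of $W$ that depend only on $x_r$, and identify it with $\mathcal P(X_r)$. Let $\mathbf E_r$ consist of those that depend only on $y_r$ and on the $x_s$ with $s$ adjacent to $r$. Put
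$$Z_r=\{x_s=e_{rs}(y_r)\text{ for all neighbours }s\text{ of }r\}.$$
Substituting $e_{rs}(y_r)$ for each $x_s$ defines a Boolean morphism $\delta_r:\mathbf E_r\to\mathcal P(Y_r)$. For a neighbour $s$ and $b\in\mathbf D_s$, it gives $\delta_r(b)=e_{rs}^{-1}(b)$.

Let $\mathbf K_r=\delta_r^{-1}\{\emptyset,Y_r\}$. This is the algebra of members of $\mathbf E_r$ that contain $Z_r$ or are disjoint from it.

For a word $c\subset X$, write $c^x=\{x_o\in c\}$ and $c^y=\{y_o\in c\}$.

**The sequent.** Code each coordinate in binary by its own atoms. Let the classical proposition $\gamma$ say that all codes are valid. Classical propositions modulo $\gamma$ then form $\mathcal P(W)$.

The algebra $\mathbf D_r$ is generated by the atoms coding $x_r$. The algebra $\mathbf K_r$ is generated by $Z_r$ and the propositions $\neg Z_r\wedge\theta'$, where $\theta'$ is an atom coding a coordinate of $\mathbf E_r$. Let $\Sigma$ have the premises:

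- $\gamma$;
- $\kappa\times\theta$, for each node $r$ and all the listed generators $\kappa$ of $\mathbf K_r$ and $\theta$ of $\mathbf D_r$;
- $c_*^y\times c_*^x$.

Its conclusion is $c_0^y\times c_0^x$.

The graph depends only on the machine, and $\log N$ is polynomial in the input length. The sets $Z_r$ are described by comparisons and additions of constants. The words $c_0,c_*$ have linearly many ones. So $\Sigma$ is computable in polynomial time.

### B.3 If $c_0\in\mathcal A$, then $\Sigma$ holds in every symmetric model

Take an assignment giving $\Omega$ to the premises. It induces a Boolean morphism $h:\mathcal P(W)\to\mathbf B$. Write $G\perp G'$ for $hG\in S(hG')$.

This relation is symmetric and closed under Boolean operations in each argument. The premises therefore give $G\perp a$ for all $G\in\mathbf K_r$ and $a\in\mathbf D_r$.

For $a\in\mathbf D_r$, define a subalgebra of $\mathcal P(Y_r)$ by
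$$\mathbf T_r(a)=\{\delta_rG: G\in\mathbf E_r,\ G\perp a\}.$$
If $\delta_rG=\delta_rG'$, the symmetric difference of $G$ and $G'$ lies in $\mathbf K_r$. Hence, for $G\in\mathbf E_r$, we have $G\perp a$ if and only if $\delta_rG\in\mathbf T_r(a)$. For adjacent $r,s$ with $a\in\mathbf D_r$ and $b\in\mathbf D_s$, symmetry now gives
$$e_{rs}^{-1}(b)\in\mathbf T_r(a)\iff e_{sr}^{-1}(a)\in\mathbf T_s(b). \tag{3}$$

Let $c=\lambda_{\rho i}(w)$. Applying (3) to the three edges of the path of $(\rho,i)$ gives
$$c\in\mathbf T_o(c)\iff c\in\mathbf T_{(\rho,i)}(w)\iff c\in\mathbf T_{(\rho,i)'}(w)\iff w\times\{i,2\}\in\mathbf T_\rho(w).$$
Now $w\times\{2\}$ is the intersection of $w\times\{0,2\}$ and $w\times\{1,2\}$. So the set of words $c$ with $c\in\mathbf T_o(c)$ is closed under (2).

Since $\delta_o(c^y)=c$, this is the set of words with $c^y\perp c^x$. It contains $c_*$, hence all of $\mathcal A$, hence $c_0$.

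### B.4 If $c_0\notin\mathcal A$, then $\Sigma$ fails in a symmetric model with a compatible probability

Define new subalgebras $\mathbf T_r(a)=\mathbf T_r(\sim a)$ of $\mathcal P(Y_r)$, for proper $a\in\mathbf D_r$. On words, put:

- $\mathbf T_o(c)=\langle c\rangle$ if $c\in\mathcal A$;
- $\mathbf T_r(w)=\langle\lambda_{\rho i}(w)\rangle$ if $r\in\{(\rho,i),(\rho,i)'\}$ and $\lambda_{\rho i}(w)\in\mathcal A$;
- $\mathbf T_\rho(w)=\langle\, w\times\{i,2\}:\lambda_{\rho i}(w)\in\mathcal A\,\rangle$.

In all remaining cases, $\mathbf T_r(a)=\{\emptyset,Y_r\}$.

**Lemma 1.** *If $a,a'\in\mathbf D_r$ are proper and $a'\notin\{a,\sim a\}$, then $\mathbf T_r(a)\cap\mathbf T_r(a')=\{\emptyset,Y_r\}$.*

**Proof.** Distinct words are never complementary, and each $\lambda_{\rho i}$ is injective. This settles the nodes other than rules. A non-empty member of $\mathbf T_\rho(w)$ that omits $(\mathsf f,0)$ has the form $w\times J$, and so determines $w$. □□□

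**Lemma 2.** *Equivalence (3) holds for all proper $a,b$.*

**Proof.** After complementing, assume that $a$ and $b$ omit $\mathsf f$. Let the edge lie on the path of $(\rho,i)$. Consider this condition, which is symmetric in the two ends of the edge:

> For some word $w$ with $\lambda_{\rho i}(w)\in\mathcal A$, each of $a,b$ equals $\lambda_{\rho i}(w)$ if its node is $o$, and equals $w$ otherwise.

It suffices to show that the condition is equivalent to $e_{rs}^{-1}(b)\in\mathbf T_r(a)$. It clearly implies this membership.

Conversely, assume the membership. The set $e_{rs}^{-1}(b)$ is proper, so $a$ is a word. If $r\neq\rho$, this set omits $\mathsf f$ and must therefore be the generator of $\mathbf T_r(a)$. The condition follows because $e_{rs}$ is onto and fixes $\mathsf t$.

If $r=\rho$, write $a=w$. Then $b\times\{i,2\}\in\mathbf T_\rho(w)$, which forces $b=w$. Put $I=\{j:\lambda_{\rho j}(w)\in\mathcal A\}$, and suppose $i\notin I$.

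- If $i\in\{0,1\}$, no generator separates $(\mathsf t,i)$ from $(\mathsf f,0)$, whereas $w\times\{i,2\}$ does.
- If $i=2$, then (2) gives $I\subset\{0\}$ or $I\subset\{1\}$, so $w\times\{2\}$ is not generated.

Both cases are contradictory. Hence $i\in I$. □□□

Two distinct nodes have at most one common neighbour. So a proper subset of $W$ that lies in no $\mathbf D_s$ lies in at most one $\mathbf E_r$. Define $S$ on proper subsets of $W$ as follows.

- If $a\in\mathbf D_r$, put $S(a)=\delta_r^{-1}(\mathbf T_r(a))$.
- If $G\in\mathbf E_r$ lies in no $\mathbf D_s$, let $S(G)$ consist of $\emptyset$, $W$ and the proper $a\in\mathbf D_r$ with $\delta_rG\in\mathbf T_r(a)$.
- Otherwise, put $S(G)=\{\emptyset,W\}$.

In the second case, $S(G)=\mathbf D_r$ when $\delta_rG\in\{\emptyset,Y_r\}$. Otherwise, Lemma 1 shows that $S(G)$ contains at most one complementary pair of proper sets. So $S(G)$ is always a subalgebra.

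The relation is symmetric. For two members of algebras $\mathbf D_r,\mathbf D_s$ this is Lemma 2, and for other pairs it holds by definition. Related sets depend on disjoint coordinates. Hence $S$ is a symmetric frame, and the uniform probability on $W$ is compatible with it.

By construction, $\mathbf K_r\subset S(a)$ for all $a\in\mathbf D_r$. Also, $c^y\in S(c^x)$ holds exactly when $c\in\mathcal A$. Complete the frame by Proposition 3, which preserves these facts. Under the coordinate assignment, all premises of $\Sigma$ have value $\Omega$ and its conclusion does not.

### B.5 Conclusion

If the input is accepted, $\Sigma$ belongs to DBL by Proposition 1. If it is rejected, $\Sigma$ fails in a symmetric model with a compatible probability. That model has three disjoint non-empty elements, so Proposition 4 gives the same alternative for the two-atom sequent $\Sigma'$. This proves the lower bounds of Proposition 5. □□□

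## C Proof: the exponential lower bound

### C.1 A common setting

A *weak model* is a Boolean algebra with an operation $f$ and a proper ideal $\mathcal N$ of negligible elements. For every $A$ with $A,\sim A\notin\mathcal N$, the following are required modulo $\mathcal N$:

- **w1.** $f(\cdot,A)$ induces a Boolean endomorphism sending $A$ to $\Omega$.
- **w2.** $A\cap f(B,A)=A\cap B$.
- **w3.** If $B$ meets $A$, then $f(B,A)$ meets $\sim A$.

Premises and conclusions are compared with $\Omega$ modulo $\mathcal N$. By Proposition 2, conditional models are weak models with $\mathcal N=\{\emptyset\}$.

**Lemma 3.** *A Stalnaker model is a weak model for the ideal of null events.*

**Proof.** Put $g=f(\cdot,A)$. If $B,B'$ are disjoint, then $gB\cap gB'\subset g\emptyset$, which is null. A finite partition $(B_j)$ is therefore sent to almost disjoint events of total probability one.

If $B$ is a union of some of the $B_j$, then $gB$ is almost disjoint from the images of the others. It has the same probability as the union of the remaining images, so it equals that union almost surely. Thus $g$ is a morphism modulo $\mathcal N$. By the thesis, it preserves null events and sends $A$ to an event of probability one. This is w1.

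Modus ponens for $B$ and $\sim B$ gives w2. Finally,
$$P(\sim A\cap gB)=P(gB)-P(A\cap B)=P(A\cap B)\,P(\sim A)/P(A),$$
which gives w3. □□□

Define
$$\tau\phi=((((\phi\,|\,p)\,|\,p\vee\neg q)\,|\,p\vee q)\,|\,\neg p),\qquad \upsilon=(\neg p\wedge q\,|\,\neg p).$$
Consider an assignment under which the values $C,A_0,A_1$ of $p$, $\neg p\wedge\neg q$, $\neg p\wedge q$ are all non-negligible. Work modulo $\mathcal N$. The operator $\tau$ induces a Boolean endomorphism $t$ with $t(C)=\Omega$, and $\upsilon$ has value $U=f(A_1,\sim C)$. Both $t$ and $U$ depend only on $C,A_0,A_1$.

**Lemma 4.** *If $Y$ meets $C$, then $tY$ meets both $C\cap U$ and $C\cap{\sim} U$.*

**Proof.** By w2, $Y_1=f(Y,C)$ meets $C$. By w2 and w3, $Y_2=f(Y_1,\sim A_1)$ meets $C$ and $A_1$. For the same reasons, $Y_3=f(Y_2,\sim A_0)$ meets $A_1$ and $A_0$. By w3, for $i=0,1$, the element
$$f(Y_3\cap A_i,\sim C)=tY\cap f(A_i,\sim C)$$
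meets $C$. Finally, $f(A_1,\sim C)=U$ and $f(A_0,\sim C)\subset{\sim} U$. □□□

### C.2 Construction

By [2], a language in EXPTIME is accepted in polynomial space by an alternating machine all of whose computations halt. From an input, one obtains in polynomial time a word $x^0\in\{0,1\}^m$ and a classical formula $R(x,c,y)$, for $x,y\in\{0,1\}^m$ and $c\in\{0,1\}$, as follows.

Configurations are non-zero words, and $x^0$ is the initial one. The relation $R$ moves a universal configuration to its $c$-th successor, an existential one to either successor, and an accepting one to $0^m$. There is no move from $0^m$ or from a rejecting configuration. No infinite sequence of moves starts at $x^0$.

The *winning* words form the least set containing $0^m$ and every $x$ that has, for each $c$, a winning $y$ with $R(x,c,y)$. The input is accepted exactly when $x^0$ is winning.

Consider words of pairs of bits $(u,b)$. The *headers* are $h_0=001$, $h_1=011$ and $h_*=111$. A *block* is a word of length $m+3$ whose $u$-track is a header followed by $0^m$. Its *content* is the last $m$ bits of its $b$-track. A *window* is a word of length $L=2(m+3)$. It is *correct* if it meets two conditions:

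1. If its second half is a block with header $h_*$, that block has content $x^0$.
2. If its halves are blocks with contents $x\neq0^m$ and $y$, and the second has header $h_c$ with $c\in\{0,1\}$, then $R(x,c,y)$ holds.

Write correctness as a classical formula of polynomial size. For the pair located $j$ steps before the end, substitute $(\tau^j\upsilon,\tau^jq)$, where $0\le j<L$. Call the result $\chi$. Since $\tau\phi$ contains $\phi$ only once, $\chi$ has polynomial size. Consider the sequent
$$p\to\chi\ \vdash\ \neg p,\ p\vee q,\ p\vee\neg q. \tag{4}$$
An assignment refutes (4) exactly when $C,A_0,A_1$ are non-negligible and $\chi$ is true throughout $C$, modulo $\mathcal N$.

### C.3 If (4) fails in a weak model, the input is accepted

The values of $\tau^j\upsilon$ and $\tau^jq$, for $j<L$, divide the algebra into cells indexed by windows. Call a window *realised* if its cell meets $C$. Some window is realised, and every realised window is correct.

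Let $Y$ be the cell of a realised window, and choose any bit $u$. By Lemma 4, $tY$ meets the part of $C$ on which $\upsilon$ has truth value $u$. Hence, for some bit $b$, deleting the first pair of the window and appending $(u,b)$ gives another realised window. So the $u$-track can be continued at will.

Let $Z$ be the set of contents of blocks that occur as second halves of realised windows. Continuing with $h_*0^m$ shows that $x^0\in Z$. Continuing with $h_c0^m$ shows that every non-zero $x\in Z$ has, for each $c$, some $y\in Z$ with $R(x,c,y)$.

Every non-winning member of $Z$ therefore has a move to a non-winning member of $Z$. No infinite sequence of moves starts at $x^0$, so $x^0$ is winning.

### C.4 If the input is accepted, (4) fails in every weak model with three disjoint non-negligible elements

For each winning $x\ne0^m$ and each $c$, choose a winning $\sigma(x,c)$ with $R(x,c,\sigma(x,c))$. Put $\sigma(0^m,c)=0^m$. Starting from $x^0$, any $2^m$ applications of $\sigma$ reach $0^m$.

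Let $(u_n)_{n\in\mathbb Z}$ be any sequence of bits. Suppose that its part up to time $n$ ends with
$$h_*\,0^m\,h_{c_1}\,0^m\cdots0^m\,h_{c_k}\qquad(k\ge0).$$
Reading backwards shows that $k$ is unique. Let $x(n)$ be obtained from $x^0$ by applying $\sigma$ with $c_1,\dots,c_k$. If there is no such ending, put $x(n)=0^m$.

If the sequence up to time $n$ ends with $10^j$, where $1\le j\le m$, let $b_n$ be the $j$-th bit of $x(n-j)$. Otherwise put $b_n=0$.

A block whose header ends at time $n$ then has content $x(n)$. Hence every window of $(u_n,b_n)$ is correct. Endings with $k\ge2^m$ give $x(n)=0^m$, so
$$b_n=F(u_n,u_{n-1},\dots,u_{n-K})$$
for a fixed integer $K$ and a fixed Boolean function $F$.

Now take a partition $A_0,A_1,C$ into non-negligible elements. It determines $t$ and $U$. Choose $Q\subset C$ representing $C\cap F(U,tU,\dots,t^KU)$, and assign $p\mapsto C$ and $q\mapsto A_1\cup Q$.

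Since $t(C)=\Omega$, the value of $\tau^jq$ agrees on $C$ with $F(t^jU,\dots,t^{j+K}U)$, for every $j\ge0$. On $C$, the value of $\chi$ is thus a Boolean function of $U,tU,t^2U,\dots$. This function is identically true, because every window constructed above is correct. So (4) fails.

### C.5 Conclusion

Let $X$ be a non-trivial extension of DBL$_*$. By Proposition 1, $X$ has a model refuting (1), and this model has three disjoint non-empty elements. If the input is accepted, (4) fails in that model and is not in $X$. If the input is rejected, (4) holds in every conditional model and so belongs to $X$. Since EXPTIME is closed under complement, $X$ is EXPTIME-hard.

With Lemma 3, the same reduction proves Proposition 9.

If $X$ is trivial, its models have two or four elements. Each of these two algebras carries exactly one frame. By Proposition 1, membership in $X$ is decided by evaluation in at most two fixed finite models. For finite $\Theta$, this takes polynomial time. □□□

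## D Proof: the upper bounds

Fix a sequent $\Gamma\vdash\Delta$. Let $\Phi$ be the set of its subpropositions, and put $n=|\Phi|$.

**Lemma 5.** *The sequent fails in a conditional model if and only if there are a finite frame and a map $\phi\mapsto[\phi]$ from $\Phi$ into it such that:*

- **C1.** *The map commutes with $\neg$ and $\to$, and $[\phi]\cap[(\psi|\phi)]=[\phi]\cap[\psi]$.*
- **C2.** *Every premise has value $\Omega$, no conclusion does, and $[(\psi|\phi)]=[\psi]$ whenever $[\phi]=\emptyset$.*
- **C3.** *$[(\psi|\phi)]\in S([\phi])$.*

*The frame may be taken to be generated by the values of $\Phi$. The same equivalence holds with model and frame both symmetric, or both acyclic.*

**Proof.** Given a model, restrict it to the subalgebra generated by the values of $\Phi$. Given a frame, complete it by Proposition 3. Proposition 2 and induction show that the assignment $\theta\mapsto[\theta]$ gives each $\phi\in\Phi$ the value $[\phi]$. □□□

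### D.1 DBL

Enumerate the non-empty sets $W\subset\{0,1\}^\Phi$ whose columns satisfy C1 and C2. For each, compute the least symmetric relation on $\mathcal P(W)$ that contains the pairs of C3 and makes every $S(A)$ a subalgebra. Symmetry ensures $S(A)=S(\sim A)$ and $S(W)=\mathcal P(W)$.

It remains to test whether, for each proper $A$, every non-empty member of $S(A)$ meets $A$. By minimality, the test succeeds exactly when some symmetric frame on $\mathcal P(W)$ satisfies C3. The total time is $2^{O(2^n)}$.

### D.2 DBL$_*$

The method is elimination of types [13]. A *sketch* consists of:

- a set $V$ of at most $2n$ names;
- a set $J(v)\subset V\setminus\{v\}$ for each name $v$;
- a map $\ell$ from $\Phi$ to the constants $0,1$ and the literals $v,\neg v$.

Every premise must be sent to $1$, and no conclusion may be. For each $(\psi|\phi)\in\Phi$, two further conditions are imposed. If $\ell(\phi)=0$, then $\ell((\psi|\phi))=\ell(\psi)$. If $\ell(\phi)$ is a literal of $v$, then $\ell((\psi|\phi))$ is a constant or a literal of a name in $J(v)$. There are $2^{O(n^2)}$ sketches.

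For a set of rows $W\subset\{0,1\}^V$, let $[v]$ be the set of rows with a $1$ at $v$. Define $[\phi]$ through $\ell$, and put $S_v=\langle[u]:u\in J(v)\rangle$. The set $W$ *realises* the sketch if:

- **(a)** C1 holds in every row.
- **(b)** For every $v$ and every row, some row agrees with it on $J(v)$ and differs from it at $v$.
- **(c)** $W$ is non-empty, and distinct names have neither equal nor complementary columns.

Given a realisation, put $S([v])=S(\sim[v])=S_v$, and let the other proper sets have $S(A)=\{\emptyset,W\}$. This is a frame satisfying Lemma 5.

Conversely, take a refuting assignment. Use one name for each complementary pair containing a proper value of $\Phi$. Put $u\in J(v)$ when $[u]\in S([v])$. The rows of the non-empty cells realise this sketch.

To test a sketch, start from all rows satisfying (a), and repeatedly delete rows violating (b). No row of a realisation is ever deleted, and (c) passes to supersets. So the sketch is realisable exactly when the final set satisfies (c). This takes exponential time.

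### D.3 DBL$_\circ$

Now require $J$ to be the adjacency relation of a forest on $V$. For $u\ne v$, the set $I_{uv}=J(u)\cap J(v)$ then has at most one element. Add two conditions on $W$:

- **(d)** $[u]\notin S_v$ whenever $u\notin J(v)$.
- **(e)** $S_u\cap S_v=\langle[z]:z\in I_{uv}\rangle$ whenever $u\neq v$.

**From a realisation to a frame.** Put $S([v])=S(\sim[v])=S_v$. By (e), any other proper set $A$ lies in at most one $S_v$. Put $S(A)=\langle[v]\rangle$ in that case, and $S(A)=\{\emptyset,W\}$ otherwise.

By (b) and (d), this is a symmetric frame. Its graph is the given forest with additional leaves and isolated vertices. So it is acyclic, and Lemma 5 applies.

**From an acyclic model to a realisation.** Start with the at most $n$ vertices given by the proper values of $\Phi$. As long as some other vertex is adjacent to two chosen vertices, choose it too. The graph is a forest, so each addition merges at least two components of the induced subgraph. Hence at most $2n$ vertices are chosen.

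Name these vertices, let $J$ be their adjacency relation, and take the rows of the non-empty cells. Conditions (a)–(c) hold as before. Condition (d) follows from $S_v\subset S([v])$. A proper member of $S_u\cap S_v$ is adjacent to both $u$ and $v$, so its vertex was chosen and lies in $I_{uv}$. This gives (e).

**Decision.** Link two rows when they agree on $J(u)$ or on $J(v)$. The connected components are the atoms of $S_u\cap S_v$. So (e) says that rows agreeing on $I_{uv}$ are connected.

For each pair $u\ne v$ and each $\epsilon\in\{0,1\}^{I_{uv}}$, choose an *anchor* row extending $\epsilon$. Replace (e) by:

- **(e′)** For all $u\ne v$, every row of $W$ is connected within $W$ to the anchor for its restriction to $I_{uv}$.

Condition (e′) implies (e), and (e) implies (e′) for suitable anchors. There are $2^{O(n^3)}$ choices of anchors.

For each sketch and each choice of anchors, start from the rows satisfying (a), and repeatedly delete rows violating (b) or (e′). A row that violates one of these conditions in a set also violates it in every subset containing that row. So no row of a realisation with these anchors is deleted. Conditions (c) and (d) pass to supersets, so it suffices to test them on the final set. The total time is $2^{O(n^3)}$, up to a polynomial in the size of the sequent. □□□
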